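# A Short Proof of the Consistency of Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2023) show that, under an eigengap assumption, the kernel weights learned by SimpleMKKM from $n$ samples lie within $\widetilde{\mathcal O}(k/\sqrt n)$ of the population weights, where $k$ is the number of clusters. Their proof follows two runs of gradient descent and compares eigenfunctions in the supremum norm. We give a short proof that compares the two minimizers directly. The triangle inequality in the plane shows that the objective grows quadratically away from its minimizer. This yields a deterministic stability bound for the weights, and one concentration inequality finishes the proof. The result holds in the $\ell_1$ norm, has explicit constants, and needs only the $k$-th eigengap. The same stability bound gives the companion theorem on sampling without replacement.

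## 1. Introduction

Multiple kernel clustering (MKC) learns a combination of base kernels together with a partition of the data. SimpleMKKM (Liu, 2022) chooses the combination that minimizes the sum of the $k$ largest eigenvalues of the combined kernel matrix. The resulting weights depend on the sample, so one wants to know how quickly they settle as the sample grows.

The main theorem of Liang et al. (2023, Theorem 4.2) answers this question. It bounds the $\ell_\infty$ distance between the empirical and population weights by a constant times $k\sqrt{\log(k/\delta)/n}$, with probability at least $1-\delta$. Their Theorem 4.3 is the analogous statement for a random subset of the sample.

The original argument is built around the optimization algorithm. It has to differentiate both objectives, control each of the $k$ leading eigenfunctions uniformly, and carry the errors through every iteration. We show that these three steps can be removed. The contributions are as follows.

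1. We prove a quadratic growth inequality for the SimpleMKKM objective by evaluating it at one well-chosen point. This needs neither derivatives nor an eigengap.
2. We deduce a deterministic bound on the distance between the weights of two distributions. Both theorems of Liang et al. follow from it, in a stronger norm and under a weaker assumption. Beyond textbook spectral theory, the only result used without proof is the Hoeffding–Azuma inequality in Hilbert space.

Section 2 fixes the setting, Section 3 discusses earlier work, Section 4 states the theorems, and Section 5 concludes. Appendix A outlines the proofs and Appendix B gives them in full.

## 2. Preliminaries

### 2.1. Notations and General Assumptions

**Mathematical notations.** Let $\triangle=\{\boldsymbol\gamma\in\mathbb R^m:\gamma_p\ge0,\ \sum_p\gamma_p=1\}$. For operators, $\langle A,B\rangle=\mathrm{Tr}(A^*B)$, and $\|A\|$ is always the Hilbert–Schmidt norm. The operator $u\otimes v$ maps $h$ to $\langle v,h\rangle u$ and has norm $\|u\|\|v\|$.

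The eigenvalues of a positive semidefinite trace-class operator $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, padded with zeros. A *leading projector* of $A$ is an orthogonal projector onto the span of $k$ orthonormal eigenvectors for $\lambda_1(A),\dots,\lambda_k(A)$. Ky Fan's maximum principle states that
$$\sum_{j=1}^k\lambda_j(A)=\max_P\,\langle P,A\rangle,$$
where $P$ ranges over orthogonal projectors of rank at most $k$. Any leading projector attains the maximum.

**General assumptions.** The sample $S_n=\{x_i\}_{i=1}^n$ is i.i.d. from a distribution $\rho$ on $\mathcal X$, and $\rho_n$ is its empirical distribution. The base kernels $K_1,\dots,K_m$ are positive semidefinite and bounded by $1$. As usual, $K_p(x,y)=\langle\phi_p(x),\phi_p(y)\rangle$ for a measurable feature map $\phi_p$ into a separable real Hilbert space $\mathcal H_p$. Thus $\|\phi_p(x)\|\le1$. We regard $\mathcal H_1,\dots,\mathcal H_m$ as mutually orthogonal subspaces of one separable, infinite-dimensional Hilbert space $\mathcal H$.

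### 2.2. Multiple Kernel Clustering

For $\boldsymbol\gamma\in\mathbb R^m$, the combined kernel $K_{\boldsymbol\gamma}=\sum_p\gamma_p^2K_p$ has feature map $\phi_{\boldsymbol\gamma}=\sum_p\gamma_p\phi_p$. Given a distribution $\mu$, let $L^\mu_p$ and $L^\mu_{\boldsymbol\gamma}$ be the integral operators of $K_p$ and $K_{\boldsymbol\gamma}$ on $L^2(\mu)$. The SimpleMKKM objective is
$$f_\mu(\boldsymbol\gamma)=\sum_{j=1}^k\lambda_j(L^\mu_{\boldsymbol\gamma})=\max_\Pi\sum_{p=1}^m\gamma_p^2\,\langle\Pi,L_p^\mu\rangle,\tag{1}$$
where $\Pi$ ranges over orthogonal projectors of rank at most $k$ on $L^2(\mu)$. The choices $\mu=\rho$ and $\mu=\rho_n$ give the objectives $f$ and $f_n$ of Liang et al. In the second case, the eigenvalues are those of the normalized kernel matrix $\frac1n\mathbf K_{\boldsymbol\gamma}$.

To compare two distributions, we move to the common space $\mathcal H$. Define
$$T^\mu_{pq}=\int\phi_p\otimes\phi_q\,d\mu,\qquad T^\mu_{\boldsymbol\gamma}=\int\phi_{\boldsymbol\gamma}\otimes\phi_{\boldsymbol\gamma}\,d\mu=\sum_{p,q}\gamma_p\gamma_qT^\mu_{pq}.$$
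Then $\|T^\mu_{pq}\|\le1$ and $\mathrm{Tr}\,T^\mu_{\boldsymbol\gamma}\le\sum_p\gamma_p^2$. The map $V:\mathcal H\to L^2(\mu)$ given by $Vh=\langle h,\phi_{\boldsymbol\gamma}(\cdot)\rangle$ satisfies $VV^*=L^\mu_{\boldsymbol\gamma}$ and $V^*V=T^\mu_{\boldsymbol\gamma}$. These two operators therefore have the same nonzero eigenvalues, and
$$f_\mu(\boldsymbol\gamma)=\max_P\,\langle P,T^\mu_{\boldsymbol\gamma}\rangle,\tag{2}$$
where $P$ ranges over orthogonal projectors of rank $k$ on $\mathcal H$.

### 2.3. The Solutions of SimpleMKKM

By (1), $f_\mu$ is a maximum of convex quadratics. It is therefore convex and continuous, and it attains its minimum on $\triangle$. SimpleMKKM solves this convex problem by reduced gradient descent. As in Liang et al. (2023, Sections 2.2 and B.3), its solutions after convergence are the global minimizers
$$\hat{\boldsymbol\alpha}_n\in\operatorname*{argmin}_{\triangle}f_{\rho_n},\qquad\boldsymbol\alpha^*\in\operatorname*{argmin}_{\triangle}f_\rho.$$
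Our bounds hold for every choice of minimizers, so the two runs need not share an initialization or a step length.

## 3. Related Work

### 3.1. Consistency of Clustering

Pollard (1981) proves the consistency of $k$-means, and Von Luxburg et al. (2008) treat spectral clustering. The work closest to ours is Liang et al. (2023), to whom the two consistency theorems are due.

Their proof compares the empirical and population gradients. It combines McDiarmid's inequality, operator concentration, the supremum-norm eigenfunction bounds of Von Luxburg et al., and the Davis–Kahan theorem. A recursion then passes the error from each iterate to the next, losing a constant factor each time. Their subsampling theorem requires a second perturbation analysis.

Liang et al. (2024; 2025) continue the study of kernel weights, with further large-scale algorithms. We have not examined the proofs in those two papers, and our comparison is with the 2023 argument, the simplest earlier proof known to us.

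### 3.2. Perturbation and Concentration

Deriving stability of minimizers from quadratic growth and a Lipschitz bound on the difference of two objectives is a classical method (Bonnans & Shapiro, 2000, Section 4.4). The passage from (1) to (2) is standard in kernel PCA; see Rosasco et al. (2010). Liang et al. use such covariance operators as well.

Lemma B.1 below is a form of the theorem of Davis & Kahan (1970). Its short proof is that of Vu & Lei (2013, Lemma 4.2 and Corollary 4.1). The martingale treatment of sampling without replacement comes from Serfling (1974) and Bardenet & Maillard (2015), and Schneider (2016) develops it for kernel embeddings.

What we add is the growth inequality for SimpleMKKM, a midpoint argument of the kind familiar from uniform convexity, and its combination with these tools.

## 4. Main Results

We say that a distribution $\mu$ *has gap $1/c$*, for a constant $c>0$, if
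$$\lambda_k(L^\mu_{\boldsymbol\gamma})-\lambda_{k+1}(L^\mu_{\boldsymbol\gamma})\ge1/c\quad\text{for all }\boldsymbol\gamma\in\triangle.$$

**Assumption 4.1.** The empirical distribution $\rho_n$ has gap $1/c$.

**Remark.** Liang et al. require this lower bound for each of the first $k$ gaps of $\frac1n\mathbf K_{\boldsymbol\gamma}$. We keep only the last, so the leading eigenvalues may coincide.

If $\mu$ has gap $1/c$, each of the $k$ leading eigenvalues is at least $1/c$. At the uniform weights, the trace is at most $1/m$. Hence
$$f_\mu\ge k/c\ \text{ on }\triangle,\qquad\text{and}\qquad km\le c.\tag{3}$$

**Theorem 4.2.** *Let $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which Assumption 4.1 implies*
$$\|\hat{\boldsymbol\alpha}_n-\boldsymbol\alpha^*\|_1\le\frac{46c^2}{k}\sqrt{\frac{\log(2m^2/\delta)}{n}}.$$

**Remark.** This contains Theorem 4.2 of Liang et al., whose hidden constant also depends on $c$. Indeed, $m\le c$ by (3), so $\log(2m^2/\delta)\le(2+2\log_2c)\log(k/\delta)$ whenever $k/\delta\ge2$. Therefore
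$$\|\hat{\boldsymbol\alpha}_n-\boldsymbol\alpha^*\|_\infty\le C\,k\sqrt{\frac{\log(k/\delta)}n},\qquad C=46c^2\sqrt{2+2\log_2c}.$$
The constant $C$ depends on $c$ alone. The condition $k/\delta\ge2$ is automatic for two or more clusters. For $k=1$, the bound holds for all $\delta$ with $\log(4k/\delta)$, the term that Liang et al. derive and abbreviate to $\log(k/\delta)$. Since $c\ge km$, the factor $1/k$ in Theorem 4.2 does not mean that more clusters make the problem easier.

**Theorem 4.3.** *Fix a sample $S_n$ satisfying Assumption 4.1, and let $1\le r\le n$ and $\delta\in(0,1)$. Let $\rho_r$ be the empirical distribution of $r$ points drawn uniformly without replacement from $S_n$, and let $\hat{\boldsymbol\alpha}_r$ minimize $f_{\rho_r}$ on $\triangle$. With probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\alpha}_r-\hat{\boldsymbol\alpha}_n\|_1\le\frac{46c^2}{k}\sqrt{\Big(\frac1r-\frac1n\Big)\log\frac{2m^2}\delta}.$$

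**Remark.** By the same estimate of the logarithm, this contains Theorem 4.3 of Liang et al. No gap is assumed for the population in Theorem 4.2, or for the subsample in Theorem 4.3.

## 5. Conclusions and Future Works

The consistency of the SimpleMKKM weights follows from the shape of the objective, whichever algorithm minimizes it. The squared weights force quadratic growth, and the eigengap keeps the leading projector stable. We have not optimized the dependence on $c$, and determining its correct order is a natural next question.

## A. Overview of the Proofs

Both theorems rest on two deterministic statements. The first needs no eigengap.

**Lemma A.1 (Quadratic growth).** *If $\boldsymbol\alpha$ minimizes $f_\mu$ on $\triangle$, then for every $\boldsymbol\beta\in\triangle$,*
$$f_\mu(\boldsymbol\beta)-f_\mu(\boldsymbol\alpha)\ge\tfrac12f_\mu(\boldsymbol\alpha)\,\|\boldsymbol\alpha-\boldsymbol\beta\|_1^2.$$

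For two distributions $\mu$ and $\nu$, put
$$\varepsilon(\mu,\nu)=\max_{p,q}\|T^\mu_{pq}-T^\nu_{pq}\|.$$
Suppose that $\boldsymbol\beta$ minimizes $f_\nu$, and let $d=\|\boldsymbol\alpha-\boldsymbol\beta\|_1$. Under the gap condition, we show that the left side of Lemma A.1 is $\mathcal O(\varepsilon d+\varepsilon^2)$. The right side is of order $d^2$, which forces $d=\mathcal O(\varepsilon)$.

**Theorem A.2 (Stability).** *Let $\mu$ have gap $1/c$, and let $\nu$ be any distribution. If $\boldsymbol\alpha$ and $\boldsymbol\beta$ minimize $f_\mu$ and $f_\nu$ on $\triangle$, respectively, then*
$$\|\boldsymbol\alpha-\boldsymbol\beta\|_1\le\frac{16c^2}{k}\,\varepsilon(\mu,\nu).$$

It then remains to bound $\varepsilon$, which involves only $m^2$ averages of bounded vectors.

## B. Detailed Proof

### B.1. The Proof of Lemma A.1

*Proof.* Put $d=\|\boldsymbol\alpha-\boldsymbol\beta\|_1$ and
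$$\gamma_p=\sqrt{(\alpha_p^2+\beta_p^2)/2},\qquad s=\sum_p\gamma_p.$$
The plane vectors $\frac12(\alpha_p+\beta_p,\ |\alpha_p-\beta_p|)$ have lengths $\gamma_p$ and sum to $(1,d/2)$. The triangle inequality gives $s^2\ge1+d^2/4$.

By (1), $f_\mu$ is a maximum of linear functions of the squared weights. Since $\boldsymbol\gamma/s\in\triangle$ and $\boldsymbol\alpha$ is a minimizer,
$$\frac{f_\mu(\boldsymbol\alpha)+f_\mu(\boldsymbol\beta)}2\ge f_\mu(\boldsymbol\gamma)=s^2f_\mu(\boldsymbol\gamma/s)\ge\Big(1+\frac{d^2}4\Big)f_\mu(\boldsymbol\alpha).$$
Rearranging proves the lemma. □

### B.2. The Proof of Theorem A.2

We need the following standard bound.

**Lemma B.1** (Davis & Kahan, 1970; Vu & Lei, 2013). *Let $P$ and $Q$ be leading projectors of positive semidefinite trace-class operators $A$ and $B$ on $\mathcal H$. If $\lambda_k(A)-\lambda_{k+1}(A)\ge1/c$, then $\|P-Q\|\le2c\|A-B\|$.*

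*Proof.* Take an orthonormal eigenbasis $(e_j)$ of $A$ whose first $k$ vectors span the range of $P$. The numbers $q_j=\langle e_j,Qe_j\rangle$ lie in $[0,1]$ and sum to $k$, so
$$t:=\sum_{j>k}q_j=\sum_{j\le k}(1-q_j)=k-\langle P,Q\rangle=\tfrac12\|P-Q\|^2.$$
Computing the trace in this basis gives $\langle P-Q,A\rangle\ge\lambda_k(A)t-\lambda_{k+1}(A)t\ge t/c$. Ky Fan's principle gives $\langle P-Q,B\rangle\le0$. Hence
$$\frac{\|P-Q\|^2}{2c}\le\langle P-Q,A-B\rangle\le\|P-Q\|\,\|A-B\|.\qquad\square$$

*Proof of Theorem A.2.* Write $d=\|\boldsymbol\alpha-\boldsymbol\beta\|_1$, $\varepsilon=\varepsilon(\mu,\nu)$ and $E_{\boldsymbol\gamma}=T^\mu_{\boldsymbol\gamma}-T^\nu_{\boldsymbol\gamma}$. By (3), $c\ge k\ge1$, so the claim is immediate if $d\le\varepsilon$. Assume $d>\varepsilon$.

We have $\sum_{p,q}\gamma_p\gamma_q=1$ on $\triangle$, and
$$\sum_{p,q}|\alpha_p\alpha_q-\beta_p\beta_q|\le\sum_{p,q}\big(\alpha_p|\alpha_q-\beta_q|+\beta_q|\alpha_p-\beta_p|\big)=2d.$$
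The triangle inequality therefore gives
$$\|E_{\boldsymbol\alpha}\|,\ \|E_{\boldsymbol\beta}\|\le\varepsilon,\qquad\|E_{\boldsymbol\beta}-E_{\boldsymbol\alpha}\|\le2d\varepsilon,\qquad\|T^\mu_{\boldsymbol\beta}-T^\mu_{\boldsymbol\alpha}\|\le2d.\tag{4}$$

Now pair each distribution with the other's minimizer: let $P$ be a leading projector of $T^\mu_{\boldsymbol\beta}$, and let $Q$ be one of $T^\nu_{\boldsymbol\alpha}$. By (4), these two operators are within $2d+\varepsilon\le3d$ of each other. Lemma B.1 gives $\|P-Q\|\le6cd$.

By (2) and the optimality of $\boldsymbol\beta$,
$$\langle P,T^\nu_{\boldsymbol\beta}\rangle\le f_\nu(\boldsymbol\beta)\le f_\nu(\boldsymbol\alpha)=\langle Q,T^\nu_{\boldsymbol\alpha}\rangle.\tag{5}$$
Consequently,
$$\begin{aligned}
\frac{k}{2c}\,d^2&\le f_\mu(\boldsymbol\beta)-f_\mu(\boldsymbol\alpha)&&\text{by Lemma A.1 and (3)}\\
&\le\langle P,T^\mu_{\boldsymbol\beta}\rangle-\langle Q,T^\mu_{\boldsymbol\alpha}\rangle&&\text{by (2)}\\
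&\le\langle P,E_{\boldsymbol\beta}\rangle-\langle Q,E_{\boldsymbol\alpha}\rangle&&\text{by (5)}\\
&=\langle P-Q,E_{\boldsymbol\beta}\rangle+\langle Q,E_{\boldsymbol\beta}-E_{\boldsymbol\alpha}\rangle\\
&\le6cd\varepsilon+2\sqrt k\,d\varepsilon&&\text{by (4) and }\|Q\|=\sqrt k.
\end{aligned}$$
The last line is at most $8cd\varepsilon$. Dividing by $d>0$ gives $d\le16c^2\varepsilon/k$. □

### B.3. The Proof of Theorem 4.2

We apply the following inequality in the space of Hilbert–Schmidt operators on $\mathcal H$.

**Lemma B.2** (Pinelis, 1994, Theorem 3.5). *Let $D_1,\dots,D_N$ be martingale differences in a separable Hilbert space. Suppose that $\|D_i\|\le b_i$ for constants with $\sum_ib_i^2\le b^2$, where $b>0$. Then for all $t\ge0$,*
$$\Pr\Big(\Big\|\sum_iD_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2b^2}\Big).$$

*Proof of Theorem 4.2.* Fix $p,q$ and put $Z_i=\phi_p(x_i)\otimes\phi_q(x_i)$, so that $\|Z_i\|\le1$. Then
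$$T^{\rho_n}_{pq}-T^\rho_{pq}=\sum_{i=1}^n\frac{Z_i-\mathbb EZ_i}{n}$$
is a sum of independent centered terms, each of norm at most $2/n$. Apply Lemma B.2 with $b^2=4/n$ and take a union bound over the $m^2$ pairs $(p,q)$. With probability at least $1-\delta$,
$$\varepsilon(\rho_n,\rho)\le\sqrt{\frac{8\log(2m^2/\delta)}{n}}.$$
Theorem A.2 with $\mu=\rho_n$ and $\nu=\rho$ now gives the result, since $16\sqrt8<46$. □

### B.4. The Proof of Theorem 4.3

*Proof.* If $r=n$, Theorem A.2 applies with $\varepsilon=0$. Otherwise, generate the subsample by deleting uniformly random points one at a time until $r$ remain.

Fix $p,q$, and let $M_j$ be the average of the operators $Z_i$ above when $j$ points remain. Then $M_n=T^{\rho_n}_{pq}$ and $M_r=T^{\rho_r}_{pq}$. Each deletion is uniform, so $M_n,M_{n-1},\dots,M_r$ is a martingale.

If $Z$ is the term deleted when $j$ points remain, then $M_{j-1}-M_j=(M_{j-1}-Z)/j$, which has norm at most $2/j$. Moreover,
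$$\sum_{j=r+1}^n\frac4{j^2}\le\sum_{j=r+1}^n\frac4{j(j-1)}=4\Big(\frac1r-\frac1n\Big).$$
Lemma B.2 and the same union bound give, with probability at least $1-\delta$,
$$\varepsilon(\rho_n,\rho_r)\le\sqrt{8\Big(\frac1r-\frac1n\Big)\log\frac{2m^2}\delta}.$$
Theorem A.2 with $\mu=\rho_n$ and $\nu=\rho_r$ finishes the proof. □
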